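# Minimax Regret Treatment Choice with Binary Outcomes: One Proof for Three Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Stoye's (2009) characterization of finite sample minimax regret choice between two treatments with binary outcomes. The result covers matched pairs, assignment by a fair coin, and testing an innovation against a known status quo. All three designs reduce to tosses of one coin. A single identity with nonnegative terms then yields optimality, near uniqueness, and the minimax regret value, without an equilibrium, a posterior, or a complete class theorem. One clause of the original statement needs correction. Under matched pairs, the optimal rule is unique among functions of the *difference* of the sample means. It is unique among functions of the *pair* of sample means only if the sample has at most two subjects.

**Keywords:** Finite sample theory, minimax regret, threshold rules, treatment choice.

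**JEL classification code:** C44.

## 1 Introduction

This paper revisits the main exact result on minimax regret treatment choice, proposition 1 of Stoye (2009).¹ For two treatments, binary outcomes, and each of three sample designs, that proposition exhibits a minimax regret rule and shows that it is unique up to tie-breaking. My aim is to prove it more simply.

The decision problem is that of Manski (2004), and exact results for balanced samples also appear in Canner (1970) and Schlag (2006). I know of two lines of proof. The first verifies an equilibrium of a game against Nature (Schlag 2006, Stoye 2009; see Chen and Guggenberger 2024 for more treatments). Stoye does this once per design, each time with a new prior and a new posterior calculation. The second line concerns testing an innovation. It invokes the essentially complete class theorem of Karlin and Rubin (1956) and then optimizes over threshold rules (Manski 2005, Manski and Tetenov 2007, Tetenov 2012).

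The proof given here treats the designs together. It uses one application of the intermediate value theorem, one derivative, and one identity, and it relies on no result from statistics or game theory.

Its ingredients have precedents:

- The identity is a form of the sign argument of Neyman and Pearson (1933), which also underlies Karlin and Rubin's theorem.
- The count $K$ used below, its distribution under random assignment, and the continuous indexing of threshold rules all occur in Stoye (2009).
- Reduction to a hardest one-dimensional subproblem is familiar from Donoho (1994) and, in treatment choice, from Yata (2021).
- Worst cases for two binomial samples are a classical subject (Sobel and Huyett 1957, Canner 1970, Pradhan and Sathe 1976), and I do not claim their location as new. Differentiating a convolution one factor at a time is also standard.²

The contribution is to arrange these ingredients so that one calculation settles optimality and uniqueness in every design.

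The theorem is proved in full, except for one clause that is false as written. Under matched pairs, Stoye asserts uniqueness among rules that depend on the two sample means. I prove uniqueness among rules that depend on their difference, and I show that the stronger assertion fails for every even sample size $N\ge4$. I am not aware of an earlier record of this failure.

Section 2 fixes notation and outlines the method. Section 3 states the results. For completeness, sections 3.2 and 4 include the known passages to bounded outcomes and to covariates. Section 5 concludes, and the appendix contains the proofs.

¹ Numbering and wording refer to the manuscript dated January 22, 2009.

² For a recent instance with symmetric steps, see appendix E.3 of arXiv:2612.49275.

## 2 Setting the Stage

### 2.1 The Decision Problem

Treatment $t\in\{0,1\}$ has outcome $Y_t$ with mean $\mu_t$. Until section 3.2, outcomes are binary, so a state can be identified with $s=(\mu_0,\mu_1)\in[0,1]^2$. A sample is $\omega=(t_n,y_n)_{n=1}^N$, where $N\ge0$. The distribution of the assignments $(t_n)$ does not depend on $s$. Given the assignments, the $y_n$ are independent draws of $Y_{t_n}$. The designs are as follows.

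(i) **Matched pairs:** Both means are unknown, $N$ is even, and each treatment goes to $N/2$ subjects.

(ii) **Random assignment:** Both means are unknown, and the $t_n$ are independent fair coin tosses.

(iii) **Testing an innovation:** The mean $\mu_0$ is known, and every $t_n$ equals 1.

The sample space consists of those $\omega$ whose assignment sequence has positive probability. I denote this probability by $w(\omega)$.

A rule $\delta$ gives the probability $\delta(\omega)\in[0,1]$ of choosing treatment 1. With $\Delta\equiv\mu_1-\mu_0$, its regret is

$$R(\delta,s)=\max\{\Delta,0\}-\Delta\,\mathbb E_s\delta. \tag{1}$$

A minimax regret rule minimizes $\sup_sR(\delta,s)$, where $s$ ranges over the feasible states.

### 2.2 The One-Coin Approach

Count a success of treatment 1, or a failure of treatment 0, as a vote for treatment 1. The number of such votes is

$$K\equiv\#\{n:y_n=t_n\}.$$

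A *threshold rule* has the form $\mathbb I\{K>m\}+\lambda\,\mathbb I\{K=m\}$, with $m\in\{0,\dots,N\}$ and $\lambda\in[0,1]$.

Each design contains a line of states on which the votes are independent tosses of the same coin. In each design, the candidate rule is a threshold rule whose maximal regret is attained twice on this line, once for each kind of error. The identity in the appendix shows that no rule can improve on both of these states, and it identifies the rules that do as well.

## 3 Treatment Choice Without Covariates

### 3.1 Binary Outcomes

**Proposition 1** *Let outcomes be binary. In designs (i) and (ii), define*

$$\delta^*(\omega)\equiv\begin{cases}0,&K<N/2\\ 1/2,&K=N/2\\ 1,&K>N/2.\end{cases}$$

*In design (iii), let $\delta^*$ be a threshold rule whose parameters $(m,\lambda)$ solve*

$$\max_{p\in[0,\mu_0]}(\mu_0-p)\,\beta(p)=\max_{p\in[\mu_0,1]}(p-\mu_0)\,(1-\beta(p)), \tag{2}$$

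*where*

$$\beta(p)\equiv\sum_{k>m}\binom Nkp^k(1-p)^{N-k}+\lambda\binom Nmp^m(1-p)^{N-m}.$$

*Exactly one such rule exists, and for $N=0$ it is the constant $1-\mu_0$. In every design:*

*(a) $\delta^*$ is a minimax regret rule.*

*(b) Every minimax regret rule equals $\delta^*$, except possibly where $K=N/2$ in designs (i) and (ii), or where $K=m$ in design (iii).*

*(c) $\delta^*$ is the only minimax regret rule that is a function of $K$.*

These are Stoye's three rules. Let $N_t$ be the number of subjects given treatment $t$, and let $\bar y_t$ be their average outcome (zero if there are none). Then

$$K-N/2=N_1(\bar y_1-1/2)-N_0(\bar y_0-1/2),$$

which is his statistic $I_N$. Under matched pairs, it equals $(N/2)(\bar y_1-\bar y_0)$. In design (iii), $K=N\bar y_1$ and (2) is his condition (4).³

Part (c) is thus his uniqueness claim for designs (ii) and (iii). For design (i), he claims uniqueness in a larger class of rules. The next result determines when that claim is true.

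**Proposition 2** *Under matched pairs with binary outcomes, $\delta^*$ is the only minimax regret rule that is a function of $(\bar y_0,\bar y_1)$ if and only if $N\le2$.*

The reason is that tie-breaking can depend on the level at which the tie occurs. For example, let $N=4$. If both arms record 0, 1, or 2 successes, choose treatment 1 with probability $9/16$, $15/32$, or $9/16$, respectively. Otherwise follow $\delta^*$. This rule also achieves minimax regret.

³ The threshold $m=0$ must be allowed. Stoye's statement lists $\{1,\dots,N\}$, but his proof and his table 1 include zero.

### 3.2 General Outcome Distributions

Now allow all outcome distributions on $[0,1]$, except that the distribution of $Y_0$ is known in design (iii). Let $\tilde\delta^*$ replace each $y_n$ by an independent Bernoulli draw with mean $y_n$ and then apply $\delta^*$. Stoye (2009, proposition 2) credits this device to Cucconi (1968), Gupta and Hande (1992), and Schlag (2003).

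**Proposition 3** *With outcomes in $[0,1]$ as just described, $\tilde\delta^*$ is a minimax regret rule in each design. Its maximal regret equals that of $\delta^*$ under binary outcomes.*

### 3.3 Value of the Decision Problem

The proof of proposition 1 locates the worst states, so Stoye's formulas for the value follow with little further work.

**Corollary 1** *Let outcomes be binary or as in section 3.2. In designs (i) and (ii), the minimax regret value for $N\ge1$ is*

$$\max_{p\in[1/2,1]}(2p-1)\sum_{k<N/2}\binom{N'}kp^k(1-p)^{N'-k},$$

*where $N'$ is the largest odd integer not exceeding $N$. For $N=0$, it is $1/2$. In design (iii), the value is either side of (2), which equals $\mu_0(1-\mu_0)$ for $N=0$.*

## 4 Treatment Choice with Covariates

Let a covariate $X$ take finitely many values, with known distribution. A state now specifies outcome distributions $s_x$ for every $x$. Assume that any combination of individually feasible $s_x$ is feasible. Treatments and covariates in the sample are drawn first, from a distribution that does not depend on the state. Outcomes are then drawn independently.

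The *conditional problem* at $x$ is to choose treatment for that covariate value using only its subsample $\omega_x$.

**Proposition 4** *In this setting, suppose that each conditional problem has a rule $d_x^*$ with maximal regret $V_x$, and a prior $\pi_x$ under which every conditional rule has average regret at least $V_x$. Then using $d_x^*(\omega_x)$ at every $x$ achieves minimax regret, with value $\sum_x\Pr(X=x)V_x$.*

This is Stoye's proposition 3. His product prior argument is already brief, and the appendix only condenses it.

## 5 Concluding Remarks

Identity (6) below replaces three posterior calculations and the uniqueness arguments attached to them. It removes the second intermediate value argument, by which Stoye finds prior weights in design (iii). It also shows that (2) determines a unique rule, so no strict monotonicity argument for that equation is needed.

For optimality alone under matched pairs, Stoye's symmetry argument is also short and needs no derivative. His likelihood ratio calculation, however, presumes interior worst-case means, which matters for uniqueness. His formula for the value requires a further comparison of experiments. The derivative (4) takes care of both matters.

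Finally, proposition 2 shows that the freedom left by part (b) is real. With two or more pairs, minimax regret does not determine the treatment of ties, even among rules that use only the two sample means.

## A Proofs

### Proposition 1

**Preliminaries.** In designs (i) and (ii), set $s_p\equiv(1-p,p)$ and $\theta\equiv1/2$. In design (iii), set $s_p\equiv(\mu_0,p)$ and $\theta\equiv\mu_0$. The treatment effect $\Delta_p$ at $s_p$ has the sign of $p-\theta$. In state $s_p$, each subject votes for treatment 1 with probability $p$, whatever the assignment. Hence, with $0^0=1$,

$$\Pr\nolimits_{s_p}(\omega)=w(\omega)f_K(p),\qquad f_k(p)\equiv p^k(1-p)^{N-k}. \tag{3}$$

**Step 1: The maximal regret $V$ of $\delta^*$ is attained at states $s_b$ and $s_a$ with $b\le\theta\le a$.**

In design (iii), this is what (2) says, so it suffices to find a solution. As $\alpha$ runs from 0 to $N+1$, the threshold rule $\min\{1,\max\{0,K+1-\alpha\}\}$ moves continuously from the constant 1 to the constant 0. The left side of (2) minus the right side moves continuously from $\mu_0$ to $\mu_0-1$, so it vanishes somewhere. For $N=0$, (2) reads $\mu_0\lambda=(1-\mu_0)(1-\lambda)$, giving $\lambda=1-\mu_0$.

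In designs (i) and (ii), $R(\delta^*,s_p)$ is continuous in $p$ and symmetric about $1/2$. It therefore suffices to show that

$$R(\delta^*,s)\le R(\delta^*,s_p)\quad\text{for } p=(1+\Delta)/2.$$

These two states have the same treatment effect. In design (ii), equality holds, because $K$ is binomial $(N,p)$ in both.

In design (i), the case $N=0$ is trivial, so let $M\equiv N/2\ge1$. Write $s=(1-p+c,\,p+c)$ and pair the subjects across arms. Then $\delta^*=(1+\operatorname{sgn}S_M)/2$, where $S_M=K-M$ is the sum of $M$ independent within-pair differences. Each difference equals $1$, $0$, or $-1$ with respective probabilities

$$u=p^2-\tau,\qquad z=2p(1-p)+2\tau,\qquad v=(1-p)^2-\tau,$$

where $\tau=c^2$. Hold $p$ fixed and let $\tau$ vary over $[0,c^2]$. By the product rule, with $S\equiv S_{M-1}$,

$$\frac{d}{d\tau}\mathbb E\operatorname{sgn}S_M=M\,\mathbb E\big[2\operatorname{sgn}S-\operatorname{sgn}(S+1)-\operatorname{sgn}(S-1)\big]=M\big[\Pr(S=1)-\Pr(S=-1)\big].$$

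A path ending at $S=1$ with $j$ down-steps has probability $u\,(uv)^jz^{M-2-2j}$. Its mirror image has probability $v\,(uv)^jz^{M-2-2j}$. Since $u-v=\Delta$, the last bracket equals $\Delta G$, where $G\ge0$ sums $(uv)^jz^{M-2-2j}$ over these paths. By (1),

$$\frac{d}{d\tau}R(\delta^*,s)=-\frac M2\Delta^2G\le0. \tag{4}$$

Thus regret is largest at $\tau=0$, which is the state $s_p$.

**Step 2: Comparison with an arbitrary rule.**

If $\theta\in\{0,1\}$, one side of (2) is zero, so $V=0$. Zero regret at $s_{1/2}$ forces a rule to be the constant $1-\theta$, which proves all claims.

Otherwise $V>0$, since zero regret on both sides of $\theta$ would force both $\delta^*\equiv0$ and $\delta^*\equiv1$. Hence $b<\theta<a$. Also $f_m(b)>0$, where $(m,\lambda)$ represents $\delta^*$ as a threshold rule. Indeed, the alternative is $b=0<m$, in which case $\delta^*$ never errs at $s_b$. Likewise $f_m(a)>0$.

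For any rule $\delta$, (1) gives $R(\delta,s)-R(\delta^*,s)=\Delta\,\mathbb E_s(\delta^*-\delta)$. Together with (3), this yields

$$\frac{R(\delta,s_a)-V}{|\Delta_a|f_m(a)}+\frac{R(\delta,s_b)-V}{|\Delta_b|f_m(b)}=\frac{\mathbb E_{s_a}(\delta^*-\delta)}{f_m(a)}-\frac{\mathbb E_{s_b}(\delta^*-\delta)}{f_m(b)} \tag{5}$$

$$=\sum_\omega w(\omega)\,\big(\delta^*(\omega)-\delta(\omega)\big)\left[\frac{f_K(a)}{f_m(a)}-\frac{f_K(b)}{f_m(b)}\right]. \tag{6}$$

On the interval where $f_m>0$, the ratio $f_k(p)/f_m(p)$ equals $(p/(1-p))^{k-m}$, extended continuously to any included endpoint. The bracket in (6) is therefore positive if $K>m$, where $\delta^*=1$. It is negative if $K<m$, where $\delta^*=0$, and it is zero if $K=m$.

*Every summand in (6) is thus nonnegative.* So $\delta$ has regret at least $V$ at $s_a$ or at $s_b$, which proves (a).

Now let $\delta$ be a minimax regret rule. Both terms on the left of (5) are then nonpositive, so they vanish, as does every summand in (6). Vanishing of the summands gives $\delta=\delta^*$ wherever $K\ne m$. Vanishing of the first term then shows that the $w$-weighted average of $\delta$ over $\{K=m\}$ is $\lambda$.

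This proves (b) and (c). For odd $N$ in design (ii), take $(m,\lambda)=((N-1)/2,0)$, so that the zero average forces agreement on $\{K=m\}$ as well. Finally, every solution of (2) gives a minimax regret rule that is a function of $K$. By (c), all solutions give the same rule. ∎

### Proposition 2

Keep the notation of step 1. For $N=0$, use proposition 1(c).

For $N=2$, $R(\delta^*,s)=|\Delta|(1-|\Delta|)/2$, so every state with $|\Delta|=1/2$ has regret $V$. By (b), a minimax regret rule of the stated form differs from $\delta^*$ only by some amount $\varepsilon_j$ when both outcomes equal $j\in\{0,1\}$. Its regrets at $(0,1/2)$ and $(1/2,0)$ are $V\mp\varepsilon_0/4$, so $\varepsilon_0=0$. The states $(1/2,1)$ and $(1,1/2)$ similarly give $\varepsilon_1=0$.

Now let $M\ge2$ and $0<\varepsilon\le V/2$. Obtain $\delta_\varepsilon\ne\delta^*$ by adding $\varepsilon(-1)^{M-j}/\binom Mj$ to $\delta^*$ whenever both arms record $j$ successes. Its values lie in $[0,1]$, and the binomial theorem gives

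$$\mathbb E_s(\delta_\varepsilon-\delta^*)=\varepsilon\big[\mu_0\mu_1-(1-\mu_0)(1-\mu_1)\big]^M=\varepsilon(2c)^M.$$

Since $|2c|\le1$, this is at most $4\varepsilon c^2\le\varepsilon$ in absolute value.

The paths without down-steps show that $G\ge(M-1)z^{M-2}$, and $z\ge(1-\Delta^2)/2$. Integrating (4) therefore yields

$$R(\delta_\varepsilon,s)\le R(\delta^*,s_p)+c^2\left[4\varepsilon-\binom M2\Delta^2\left(\frac{1-\Delta^2}2\right)^{M-2}\right].$$

The set of $\Delta$ for which $R(\delta^*,s_p)\ge V/2$ is compact. It excludes $0$ and $\pm1$, where regret is zero. For small $\varepsilon$, the bracket is therefore negative throughout this set, so $R(\delta_\varepsilon,s)\le V$ there. Outside the set, $R(\delta_\varepsilon,s)\le V/2+\varepsilon\le V$. Hence $\delta_\varepsilon$ is a second minimax regret rule.

The example in the text is the same perturbation with $M=2$ and $\varepsilon=1/16$, and can be checked directly. Here $G=1$, and

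$$R(\delta_\varepsilon,s)=g(|\Delta|)-c^2(\Delta^2+\Delta/4),\qquad g(d)\equiv d(1-d)^2(2+d)/4,$$

where $V=\max_{[0,1]} g$. If $|\Delta|\ge1/4$, regret is at most $g(|\Delta|)\le V$. Otherwise, since $g$ increases on $[0,1/4]$ and $c^2\le1/4$, regret is at most

$$g(1/4)+1/256=85/1024<7/81=g(1/3)\le V.$$

∎

### Proposition 3

Given the assignments, the replaced outcomes are independent Bernoulli variables with means $\mu_{t_n}$. By (1), the regret of $\tilde\delta^*$ equals that of $\delta^*$ in the binary state with the same means, so it is at most $V$.

Conversely, Bernoulli distributions remain feasible for the unknown treatments, so proposition 1 bounds the maximal regret of every rule below by $V$. In design (iii), $Y_0$ is never sampled and matters only through its mean. ∎

### Corollary 1

By propositions 1 and 3, the value is $V$. In design (iii), this is either side of (2). In designs (i) and (ii), step 1 gives

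$$V=\max_{p\in[1/2,1]}(2p-1)\Big[\Pr(K<N/2)+\tfrac12\Pr(K=N/2)\Big],$$

with $K$ binomial $(N,p)$. This is the claim if $N$ is zero or odd.

For even $N\ge2$, delete one vote uniformly at random. The remaining count is binomial $(N-1,p)$. It falls below $N/2$ with probability $1$, $1/2$, or $0$ according as $K$ is below, equal to, or above $N/2$. ∎

### Proposition 4

Regret is the $\Pr(X=x)$-weighted sum of the regrets at each $x$. The proposed rule therefore incurs at most $\sum_x\Pr(X=x)V_x$.

For the converse, take any rule $(\delta_x(\omega))_x$ and draw the $s_x$ independently from the priors $\pi_x$. Given $\omega_x$, the rest of the sample is independent of $s_x$. Hence the conditional rule $\mathbb E[\delta_x(\omega)\mid\omega_x]$ has the same average regret at $x$ as $\delta_x$, and this average is at least $V_x$. Weighting and summing over $x$ completes the proof. ∎

## References

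[1] "Best-arm Identification from Pooled Counts with Imperfect Matching," arXiv:2612.49275.

[2] Canner, P.L. (1970): "Selecting One of Two Treatments when the Responses are Dichotomous," *Journal of the American Statistical Association* 65: 293-306.

[3] Chen, H. and P. Guggenberger (2024): "A Note on Minimax Regret Rules with Multiple Treatments in Finite Samples," working paper, subsequently published in *Econometric Theory*.

[4] Cucconi, O. (1968): "Contributi all'Analisi Sequenziale nel Controllo di Accettazione per Variabili," *Atti dell'Associazione Italiana per il Controllo della Qualità* 6: 171-186.

[5] Donoho, D.L. (1994): "Statistical Estimation and Optimal Recovery," *Annals of Statistics* 22: 238-270.

[6] Gupta, S.S. and S.N. Hande (1992): "On Some Nonparametric Selection Procedures," in A.K.Md.E. Saleh (Ed.), *Nonparametric Statistics and Related Topics*. Elsevier.

[7] Karlin, S. and H. Rubin (1956): "The Theory of Decision Procedures for Distributions with Monotone Likelihood Ratio," *Annals of Mathematical Statistics* 27: 272-299.

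[8] Manski, C.F. (2004): "Statistical Treatment Rules for Heterogeneous Populations," *Econometrica* 72: 1221-1246.

[9] — (2005): *Social Choice with Partial Knowledge of Treatment Response*. Princeton University Press.

[10] Manski, C.F. and A. Tetenov (2007): "Admissible Treatment Rules for a Risk-averse Planner with Experimental Data on an Innovation," *Journal of Statistical Planning and Inference* 137: 1998-2010.

[11] Neyman, J. and E.S. Pearson (1933): "On the Problem of the Most Efficient Tests of Statistical Hypotheses," *Philosophical Transactions of the Royal Society A* 231: 289-337.

[12] Pradhan, M. and Y.S. Sathe (1976): "Analytical Remarks on Canner's Minimax Method for Finding the Better of Two Binomial Populations," *Journal of the American Statistical Association* 71.

[13] Schlag, K.H. (2003): "How to Minimize Maximum Regret under Repeated Decision-Making," mimeo, European University Institute.

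[14] — (2006): "ELEVEN – Tests Needed for a Recommendation," working paper, European University Institute.

[15] Sobel, M. and M.J. Huyett (1957): "Selecting the Best One of Several Binomial Populations," *Bell System Technical Journal* 36: 537-576.

[16] Stoye, J. (2009): "Minimax Regret Treatment Choice with Finite Samples," *Journal of Econometrics* 151: 70-81.

[17] Tetenov, A. (2012): "Statistical Treatment Choice Based on Asymmetric Minimax Regret Criteria," *Journal of Econometrics* 166: 157-165.

[18] Yata, K. (2021): "Optimal Decision Rules under Partial Identification," working paper.
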